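# THE EXACT PRICE OF TRACTABLE OPTIMISM IN CONGESTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that learns affine congestion costs holds, for each edge, a confidence ellipse for an intercept and a slope. Routing optimistically over these ellipses is a nonconvex problem. The RectCOR algorithm restores convexity by inflating the confidence widths by a factor of at most $\sqrt{2/(1+\rho)}$, where $\rho$ is the intercept–slope correlation. We ask for the smallest inflation that *any* polynomial-time method can achieve, and determine it exactly for every $\rho$, assuming $\mathrm P\ne\mathrm{NP}$. For negative $\rho$, the threshold $K_\star$ satisfies $\tfrac34\le K_\star^2-\tfrac1{4(1-\rho^2)}\le1$. The divergence at $\rho=-1$ is therefore a computational necessity, although the rectangle asymptotically overpays by a factor of four. A linear program attains the threshold. The lower bound comes from a general result: for every continuous edge cost of polynomial growth, it is NP-hard to improve on the convex envelope in divisible multi-commodity routing. It follows that the optimistic routing problem has approximation threshold exactly $4/3$, and that, for concave unit costs, no efficient central planner has a better worst-case ratio than selfish routing.

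## 1 INTRODUCTION

An edge that is always observed at nearly the same load reveals its cost at that load and little about its slope. The confidence ellipse for its intercept and slope is then long and thin, with correlation $\rho$ close to $-1$. An optimistic router picks a steep line from this ellipse at low loads and a flat line at high loads, and its objective ceases to be convex.

Anonymous (2027) study this difficulty in contextual routing with background flow. Their algorithm, RectCOR, replaces each ellipse by a corner of its bounding rectangle. The replacement inflates confidence widths by up to $\sqrt{2/(1+\rho)}$, and variation in the background flow keeps this factor bounded. They interpret the factor as the price of convexity, because the corner is the best convex lower bound on the optimistic *unit* cost.

A router need not have convex unit costs, however, and it need not solve a convex program at all. This raises our question: **how much inflation does polynomial time itself require, as a function of $\rho$?** NP-hardness of exact optimism does not answer it, since a semidefinite relaxation or a local search might still achieve a factor of two for every $\rho$.

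We obtain the following results.

- **An optimal routing oracle.** In Section 3, we convexify the total cost of each edge and solve one linear program. Its inflation is at most an explicit quantity $K_\star(\rho)$, which is asymptotically one quarter of the rectangle's as $\rho\to-1$.
- **A matching lower bound.** In Section 4.3, we show that any smaller inflation implies $\mathrm P=\mathrm{NP}$ (Theorem 1). Up to an additive one, the same bound applies to every efficient rule whose one-round regret is bounded by a multiple of its confidence width.
- **A transition at zero correlation.** When the ellipses contain only nonnegative coefficients, exact optimism is convex for $\rho\ge0$. For $\rho<0$, the threshold is $(2-\rho^2)/(2\sqrt{1-\rho^2})$ (Proposition 2).
- **Approximation thresholds for nonconvex routing.** In Section 4.4, we show that the convex envelope is an optimal relaxation for every continuous edge cost of polynomial growth. For classes of unit costs closed under capping, it is NP-hard to beat the price of anarchy (Theorem 2).

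### 1.1 RELATED WORK

**Computing optimistic actions.** Dani et al. (2008) observe that ellipsoidal optimism is NP-hard in linear bandits and regain tractability with an $\ell_1$ ball, losing a factor $\sqrt d$. Zhang et al. (2025) prove hardness of approximation on $\ell_p$ balls. They also show that a fixed multiplicative approximation can cause linear regret, which is a reason to measure error in confidence widths. For routing, Gollapudi et al. (2023) and Anonymous (2027) use rectangles. We know of no earlier lower bound on the inflation needed by efficient routers.

**Nonconvex network flow.** Concave-cost flow is NP-hard (Guisewite & Pardalos, 1990) and hard to approximate (Andrews, 2004). Convex envelopes are a classical relaxation (Falk & Soland, 1969), and Anonymous (2027) use them inside the branch-and-bound solver of a baseline. Our contribution is to compute the error of this relaxation and to prove that no efficient algorithm does better. The closest result in form is that of Paccagnan & Gairing (2021), who find the approximation threshold of atomic congestion games with convex total costs. Their hardness comes from indivisibility, whereas our flows are divisible.

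**Selfish routing.** The price of anarchy is $4/3$ for affine unit costs (Roughgarden & Tardos, 2002) and for concave ones (Correa et al., 2004). Roughgarden (2003) characterizes it for general classes. Roughgarden (2006) proves a $4/3$ hardness bound for a different problem, that of deleting edges to improve the equilibrium. Our planner controls all the flow.

**Ingredients of the reduction.** We start from the constraint satisfaction problems of Chan (2016). Splitting a variable into copies joined by an expander goes back to Papadimitriou & Yannakakis (1991). Removing short cycles by random copying and deletion follows Erdős (1959) and Feder & Vardi (1998), and using large girth to exclude unintended routes follows Andrews (2004).

## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

We consider one round of the model of Anonymous (2027), after the confidence sets have been projected onto the current context. The input is a directed multigraph $(V,E)$ with origin–destination demands of total size $M>0$. Let $\mathcal F$ be the set of divisible simple-path flows meeting the demands, and let $n_e(f)$ be the load of $f\in\mathcal F$ on edge $e$.

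Each edge has a predicted background flow $\mu_e\ge0$ and a confidence ellipse
$$\mathcal C_e=\{\zeta\in\mathbb R^2:\|\zeta-(\widehat a_e,\widehat b_e)\|_{G_e^{-1}}\le1\},\qquad \rho_e=\frac{(G_e)_{12}}{\sqrt{(G_e)_{11}(G_e)_{22}}}.$$
The confidence radius is absorbed into $G_e\succ0$, and all input data are rational. True coefficients are nonnegative, so the plausible set is $\mathcal C_e^+=\mathcal C_e\cap\mathbb R_+^2$, which we assume to be nonempty.

The estimated unit cost, its width, and the optimistic unit cost are
$$\widehat c_e(z)=\widehat a_e+\widehat b_ez,\qquad w_e(z)=\|(1,z)\|_{G_e},\qquad \ell_e(z)=\min_{(a,b)\in\mathcal C_e^+}(a+bz).$$
On $[0,\infty)$, the function $\ell_e$ is nonnegative, nondecreasing and concave, and $\ell_e\ge\widehat c_e-w_e$. The optimistic total cost of the edge is $h_e(n)=n\,\ell_e(n+\mu_e)$.

For $h:[0,\infty)\to[0,\infty)$, let $\operatorname{conv}h$ be its greatest convex minorant. Its value at $n$ is the infimum of the heights at $n$ of the chords of $h$ with endpoints $x\le n\le y$.

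### 2.2 OBJECTIVE

For coefficients $\zeta=(a_e,b_e)_{e\in E}$ and loads $n_e=n_e(f)$, write
$$C_\zeta(f)=\sum_en_e\big(a_e+b_e(n_e+\mu_e)\big),\qquad W(f)=\sum_en_ew_e(n_e+\mu_e).$$
Let $\widehat C$ be $C_\zeta$ at the centers of the ellipses. Exact optimism computes
$$\mathrm{OPT}=\min_{f\in\mathcal F}\ \min_{\zeta\in\prod_e\mathcal C_e^+}C_\zeta(f)=\min_{f\in\mathcal F}\sum_eh_e(n_e(f)).$$

**Definition 1 (Inflation).** *A flow $f$ is $K$-optimistic if $\widehat C(f)-KW(f)\le\mathrm{OPT}$. A $K$-oracle takes an instance and a tolerance $\delta\in(0,1)$, runs in time polynomial in the input length and $1/\delta$, and returns $f\in\mathcal F$ with*
$$\widehat C(f)-KW(f)\le(1+\delta)\,\mathrm{OPT}+\delta.\tag{1}$$

This is the property that an optimistic regret analysis uses. Every plausible $\zeta$ satisfies $|C_\zeta-\widehat C|\le W$, so a $K$-optimistic flow obeys
$$C_\zeta(f)-\min_{f'\in\mathcal F}C_\zeta(f')\le(1+K)\,W(f).\tag{2}$$
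Exact optimism has $K=1$. If all $\rho_e\ge\rho$, RectCOR has $K=\sqrt{2/(1+\rho)}$, by Eq. (10) of Anonymous (2027).

## 3 ALGORITHM

Algorithm 1 minimizes a piecewise linear approximation of $\sum_e\operatorname{conv}h_e$. It does not need to know $\rho$.

> **Algorithm 1** Envelope routing
>
> **Require:** an instance and a tolerance $\delta\in(0,1)$.
> 1. **(Grid)** Take the loads $0$ and $M(1+\delta/3)^{-j}$ for $j=0,\dots,j_{\max}$. Choose $j_{\max}$ so that every $h_e$ is at most $\delta/(2|E|)$ at the smallest positive grid point.
> 2. **(Optimistic cost)** Evaluate each $h_e$ on the grid, rounding up by at most $\delta/(2|E|)$ and keeping $h_e(0)=0$.
> 3. **(Envelope)** Let $\varphi_e:[0,M]\to\mathbb R_+$ be the lower convex hull of these points.
> 4. **(Routing)** Minimize $\sum_e\varphi_e(n_e)$ over multi-commodity edge flows with loads at most $M$. Cancel cycles and return a path decomposition.

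Each evaluation minimizes a linear function over an ellipse intersected with a quadrant, which requires only square roots. The last step is a linear program. Appendix A.1 shows that the running time is polynomial and that the output satisfies
$$\sum_e\operatorname{conv}h_e(n_e(f))\le(1+\delta)\,\mathrm{OPT}+\delta.\tag{3}$$

## 4 ANALYSIS

### 4.1 THE PRICE OF THE ENVELOPE

For $\rho\in(-1,1)$, let $s_\rho(z)=\sqrt{1+2\rho z+z^2}$ and define
$$K_\star(\rho)=\sup_{0<p<1,\ z>0}\ \frac{p\,s_\rho(pz)+(1-p)\,s_\rho\big((1+p)z\big)}{s_\rho(z)}.\tag{4}$$
The numerator averages the width at two loads whose mean is $z$.

**Lemma 1 (Envelope error).** *If $\rho_e\ge\rho$, then for every $n\ge0$,*
$$\operatorname{conv}h_e(n)\ge n\big[\widehat c_e(n+\mu_e)-K_\star(\rho)\,w_e(n+\mu_e)\big].$$
*For every ellipse, $\operatorname{conv}h_e\ge\tfrac34h_e$.*

### 4.2 FLEXIBLE AND RIGID NETWORKS

The envelope prices a load $z$ as though it could be replaced by any mixture of loads with mean $z$. The next result shows that it is NP-hard to tell whether a network allows a prescribed mixture or allows almost no deviation from $z$.

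The *load law* of $f$ is the distribution of $n_e(f)$ for a uniformly random edge $e$. Let $\mathcal W_d$ denote the Wasserstein distance of order $d$.

**Proposition 1 (Flexible or rigid).** *Fix a finitely supported law $Q$ on $[0,\infty)$ with mean $z>0$, an integer $d\ge1$, and $\epsilon>0$. There is a deterministic polynomial-time map from 3-CNF formulas to acyclic networks with rational demands such that all feasible loads are bounded by a constant and:*

*(i) if the formula is satisfiable, some feasible flow has load law within $\epsilon$ of $Q$ in $\mathcal W_d$;*

*(ii) otherwise, every feasible flow has load law within $\epsilon$ of the point mass at $z$ in $\mathcal W_d$.*

### 4.3 THE EXACT THRESHOLD

**Theorem 1 (Price of tractable optimism).** *Fix $\rho\in(-1,1)$ and consider the instances with $\rho_e\ge\rho$ on every edge.*

*(i) Algorithm 1 is a $K_\star(\rho)$-oracle.*

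*(ii) If a $K$-oracle exists for some $K<K_\star(\rho)$, then $\mathrm P=\mathrm{NP}$. This holds even for acyclic networks with $\mu_e=0$ and the same fixed ellipse on every edge. A randomized oracle satisfying (1) in expectation would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(iii) For $\rho<0$,*
$$\frac34+\frac1{4(1-\rho^2)}\ \le\ K_\star(\rho)^2\ \le\ 1+\frac1{4(1-\rho^2)}.$$

The lower bound extends to rules that are not optimistic by design. It is enough that their regret be controlled by their width, in the spirit of the regret–information ratio of Kirschner & Krause (2018).

**Corollary 1.** *Suppose a polynomial-time rule guarantees $C_\zeta(f)-\min_{\mathcal F}C_\zeta\le\Lambda W(f)$ for every plausible $\zeta$ on all instances with $\rho_e\ge\rho$. Then $\Lambda\ge K_\star(\rho)-1$ unless $\mathrm P=\mathrm{NP}$. Algorithm 1 achieves $\Lambda=K_\star(\rho)+1$, up to its tolerance.*

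**Proof.** Take the $\zeta$ that attains $\mathrm{OPT}$. Then $\widehat C(f)-W(f)\le C_\zeta(f)\le\mathrm{OPT}+\Lambda W(f)$, so the rule is a $(\Lambda+1)$-oracle. The second claim is (2). ∎

When the nonnegativity constraints are inactive, the threshold has a closed form.

**Proposition 2 (Ellipses inside the quadrant).** *Restrict further to instances with $\mathcal C_e\subseteq\mathbb R_+^2$ on every edge. If $\rho\ge0$, every $h_e$ is convex and Algorithm 1 is a $1$-oracle. If $\rho<0$, parts (i) and (ii) of Theorem 1 hold with $K_\star(\rho)$ replaced by*
$$K_\circ(\rho)=\frac{2-\rho^2}{2\sqrt{1-\rho^2}}.$$

**Interpretation.** As $\kappa=1+\rho\to0$, both thresholds are asymptotic to $\frac14\sqrt{2/\kappa}$. The order $\kappa^{-1/2}$ paid by RectCOR is thus optimal, and the possible improvement tends to a factor of four. This is consistent with the optimality of the corner among convex unit costs, because routing needs only the total cost to be convex.

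The threshold can also be expressed through the data. Without context, and ignoring the ridge term, observed loads with weighted mean $\bar z>0$ and variance $\sigma^2$ give $\rho=-\bar z/\sqrt{\bar z^2+\sigma^2}$. Part (iii) becomes
$$1\le K_\star^2-\Big(\frac{\bar z}{2\sigma}\Big)^2\le\frac54.$$
Load variation, such as that supplied by background flow, therefore determines how accurately optimism can be computed.

**Scope.** The lower bounds concern one-round guarantees whose constant does not depend on the network size. The hard networks have many commodities, and their total demand is much larger than any edge load. Normalizing the total demand to one leaves $\rho$ unchanged but makes $(G_e)_{22}/(G_e)_{11}$ large. We do not claim a lower bound on the cumulative regret of arbitrary learners.

**Proof sketch.** Concavity and monotonicity of $\ell_e$ bound every chord of $h_e$ by the two-load average in (4), which gives part (i). Conversely, one ellipse brings the envelope error arbitrarily close to $K_\star$ at some load $z$. We place it on every edge of a network from Proposition 1. On a flexible network, an oracle with $K<K_\star$ must return a flow whose loads spread away from $z$. A rigid network has no such flow, so the oracle decides satisfiability. Appendices A–C give the details.

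### 4.4 APPROXIMATION THRESHOLDS AND SELFISH ROUTING

Let $\mathcal L$ be a class of continuous, nonnegative, nondecreasing unit costs. A Wardrop equilibrium costs at most
$$\alpha(\mathcal L)=\sup_{\ell\in\mathcal L}\ \sup_{0\le x\le z,\ z\ell(z)>0}\ \frac{z\ell(z)}{x\ell(x)+(z-x)\ell(z)}$$
times the optimum (Roughgarden, 2003; Correa et al., 2004). Call $\mathcal L$ *closed under capping* if $\min\{\ell,\ell(z)\}\in\mathcal L$ for all $\ell\in\mathcal L$ and $z>0$. The concave unit costs form such a class, with $\alpha=4/3$.

**Theorem 2 (Optimality of the envelope).** *The following hardness statements hold on acyclic networks with the same cost on every edge.*

*(i) Let $h:[0,\infty)\to[0,\infty)$ be continuous with at most polynomial growth. Minimizing $\sum_eh(n_e(f))$ over $\mathcal F$ is NP-hard to approximate within any constant factor $c$ with*
$$1\le c<\sup_{z>0:\ h(z)>0}\frac{h(z)}{\operatorname{conv}h(z)}.$$
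*When this supremum is finite, any minimizer of $\sum_e\operatorname{conv}h(n_e(f))$ is within that factor of the optimum.*

*(ii) The optimistic routing problem is NP-hard to approximate within any constant below $4/3$. Algorithm 1 attains $4/3$, up to its tolerance.*

*(iii) If $\mathcal L$ is closed under capping, minimizing total cost with unit costs in $\mathcal L$ is NP-hard to approximate within any constant in $[1,\alpha(\mathcal L))$.*

## 5 NUMERICAL COMPARISON

Table 1 evaluates the formulas above. The intervals for $K_\star$ come from Theorem 1(iii), rounded outward.

Table 1: Inflation of the confidence widths.

| $\rho$ | Rectangle | Threshold $K_\star$ | Threshold $K_\circ$ |
|---|---|---|---|
| $-0.5$ | 2.00 | 1.04–1.16 | 1.010 |
| $-0.9$ | 4.47 | 1.43–1.53 | 1.365 |
| $-0.99$ | 14.14 | 3.64–3.69 | 3.615 |

## 6 CONCLUSION

The least inflation at which optimistic routing becomes tractable is $K_\star(\rho)$, and it diverges as the observed loads concentrate. Convexifying each edge separately is already optimal, because it is NP-hard to decide whether a network can realize the mixtures of loads that the envelope assumes. The same fact makes the price of anarchy an approximation threshold. Our reduction uses directed edges and many commodities, and we leave the thresholds for undirected networks and for a single commodity open.

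## A ANALYSIS OF THE ROUTING ORACLE

### A.1 PROOF OF EQ. (3)

Since $h_e(n)\le n\,\ell_e(M+\mu_e)$ on $[0,M]$, the index $j_{\max}$ can be chosen polynomial in the input length and $1/\delta$. The linear program therefore has polynomial size.

Each $\varphi_e$ is convex and nonnegative with $\varphi_e(0)=0$, so it is nondecreasing. Cancelling cycles cannot increase the objective, and the output minimizes $\sum_e\varphi_e$ over $\mathcal F$.

The function $\operatorname{conv}h_e$ is convex and lies below all the computed points, so $\operatorname{conv}h_e\le\varphi_e$. For the other direction, fix $n\in[0,M]$ and let $n'$ be the smallest positive grid point with $n'\ge n$. Then
$$\varphi_e(n)\le\varphi_e(n')\le h_e(n')+\delta/(2|E|).$$
If $n'$ is the smallest positive point of the whole grid, then $h_e(n')\le\delta/(2|E|)$. Otherwise $n'\le(1+\delta/3)n$, and concavity and nonnegativity of $\ell_e$ give $h_e(n')\le(1+\delta/3)^2h_e(n)\le(1+\delta)h_e(n)$. In both cases $\varphi_e(n)\le(1+\delta)h_e(n)+\delta/|E|$. Evaluating at an optimal flow proves (3). ∎

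### A.2 PROOF OF LEMMA 1

The case $n=0$ is immediate, so let $n>0$. Drop the edge index and put $\bar\ell(x)=\ell(x+\mu)$.

*Chords.* Let $x\le n\le y$ with $x<y$. The slope of the chord of $h$ is
$$\frac{y\bar\ell(y)-x\bar\ell(x)}{y-x}=\bar\ell(y)+x\,\frac{\bar\ell(y)-\bar\ell(x)}{y-x}\ \ge\ \bar\ell(y+x)\ \ge\ \bar\ell(n+x).$$
The first inequality holds because a concave function lies below the extension of its secants, and the second is monotonicity. The height of the chord at $n$ is thus at least $x\bar\ell(x)+(n-x)\bar\ell(n+x)$. With $x=pn$,
$$\operatorname{conv}h(n)\ge n\inf_{0\le p\le1}\Big[p\,\bar\ell(pn)+(1-p)\,\bar\ell\big((1+p)n\big)\Big].\tag{5}$$
Since $\bar\ell(pn)\ge p\bar\ell(n)$, the bracket is at least $(p^2+1-p)\bar\ell(n)\ge\frac34\bar\ell(n)$. This proves the second claim.

*Widths.* Let $\xi$ equal $p-1$ with probability $p$, and $p$ with probability $1-p$. Then $\mathbb E\xi=0$. Since $\ell\ge\widehat c-w$ and $\widehat c$ is affine, the bracket in (5) is at least $\widehat c(\mu+n)-\mathbb E\,w(\mu+n+n\xi)$. It remains to bound the expectation.

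By definition, $w(z)=\sqrt{G_{11}}\,s_{\rho_e}\big(z\sqrt{G_{22}/G_{11}}\big)$. Expanding squares gives
$$s_\rho(t+z)=s_\rho(t)\,s_{\rho'}\!\big(z/s_\rho(t)\big),\qquad \rho'=\frac{t+\rho}{s_\rho(t)}.\tag{6}$$
As $t$ runs over $[0,\infty)$, the value $\rho'$ increases over $[\rho,1)$. Because $\rho_e\ge\rho$ and $\mu\ge0$, there are $c,c'>0$ and $t\ge0$ such that $w(\mu+x)=c\,s_\rho(t+c'x)$ for all $x\ge0$.

Set $z=t+c'n$ and $\theta=c'n/z\in(0,1]$. The map $\vartheta\mapsto\mathbb E\,s_\rho(z+\vartheta z\xi)$ is convex and, by Jensen's inequality, minimized at zero. It is therefore nondecreasing on $[0,1]$, and
$$\mathbb E\,w(\mu+n+n\xi)=c\,\mathbb E\,s_\rho(z+\theta z\xi)\le c\,\mathbb E\,s_\rho(z+z\xi)\le K_\star(\rho)\,w(\mu+n).\qquad∎$$

## B PROOF OF PROPOSITION 1

We turn each constraint of a hard satisfaction problem into commodities whose routes are its satisfying assignments. Appendix B.2 builds a constant-size table, and Appendix B.3 uses it to define a network with no unintended paths. Appendix B.4 shows that edge loads track the frequencies of the chosen values, and Appendix B.5 analyzes these frequencies.

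**Conventions.** Notation in this appendix is local. The law $Q$ can be approximated arbitrarily well in $\mathcal W_d$ by the uniform law on a list of $q$ nonnegative rationals $(x_c)_{c\in\mathbb F_q}$, with $q$ prime. The mean changes by at most the approximation error, and scaling the demands scales all loads. We may therefore assume that $Q$ has this form and that $z=q^{-1}\sum_cx_c=1$.

### B.1 STANDARD TOOLS

Let $H$ be a subgroup of $\mathbb F_q^k$. An *$H$-instance* consists of disjoint variable sets $V_1,\dots,V_k$ and a multiset $J$ of constraints. Constraint $j$ names a variable $v_{j,i}\in V_i$ and a shift $b_{j,i}\in\mathbb F_q$ for each $i\in[k]$. An assignment $X$ satisfies it if $(X(v_{j,i})-b_{j,i})_{i\le k}\in H$. The *value* is the largest fraction of constraints that one assignment satisfies.

**Lemma 2 (Chan, 2016, Theorem 1.1).** *Let $k\ge3$, and suppose that any two distinct coordinates of a uniform element of $H$ are jointly uniform on $\mathbb F_q^2$. For every $\gamma>0$, it is NP-hard to distinguish $H$-instances of value at least $1-\gamma$ from those of value at most $|H|/q^k+\gamma$.*

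Chan's instances carry a probability distribution on constraints. Rounding the probabilities and repeating constraints gives a multiset of polynomial size, with an arbitrarily small constant change in value.

We take $k=q^m\ge3$ and let $H$ consist of the value tables of the affine functions $\mathbb F_q^m\to\mathbb F_q$. This subgroup satisfies the hypothesis, contains the constant vectors, and has size $N=qk$.

**Lemma 3 (Expanders of every size).** *For every $\gamma>0$ there is $D$ such that, for every $n$, one can construct in time polynomial in $n$ an undirected $D$-regular multigraph on $n$ vertices, with loops allowed, whose neighbor-averaging operator has norm at most $\gamma$ on mean-zero functions.*

This follows by taking a fixed power of the expanders in Dinur (2007, Section 2), after adding loops.

### B.2 A TABLE WITHOUT SHORT CYCLES

Let $Z=[D]\times[L]$. A *row* is an array $u\in Z^{[I]\times[R]}$. It has $I$ *blocks*, each made of $R$ *cells*.

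**Lemma 4.** *Let $\gamma\in(0,1)$ and $R\ge4/\gamma^2$. For all positive integers $I,D,\chi,g$, there are $L$ and lists of rows $\Gamma_1,\dots,\Gamma_\chi$, of a common length $T$, with the following properties.*

*(a) In each list, each element of $Z$ occurs in any given cell at most $4T/|Z|$ times.*

*(b) For each list $\Gamma$, each block $\beta$, and all functions $F_1,\dots,F_R:Z\to[0,1]$ with uniform means $\bar F_t$,*
$$\frac1T\sum_{u\in\Gamma}\Big|\frac1R\sum_{t=1}^R\big(F_t(u_{\beta,t})-\bar F_t\big)\Big|\le\gamma.$$

*(c) Join each row of each list, once for each of its cells, to the $[L]$-coordinate of the entry in that cell. The resulting bipartite multigraph has no cycle of length at most $g$, where parallel edges count as a cycle.*

**Proof.** Put $\eta=\gamma/(6IR)$ and fix an even integer $\lambda\ge RD/\eta^2$. Fill each list with $\lambda L$ independent uniform rows.

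For fixed $\{0,1\}$-valued functions, the absolute value in (b) lies in $[0,1]$ and has mean at most $1/(2\sqrt R)\le\gamma/4$. By Hoeffding's inequality, its average over a list exceeds $\gamma/4+\eta$ with probability at most $e^{-2\eta^2\lambda L}\le e^{-2RDL}$. The same probability bound applies to the event that a fixed set $S\subseteq Z$ has frequency above $|S|/|Z|+\eta$ in a fixed cell of a list.

There are at most $\chi I(2^{RDL}+R2^{DL})$ such events, so none occurs with probability tending to one as $L\to\infty$. The average in (b) is convex in $(F_1,\dots,F_R)$, so its bound extends to $[0,1]$-valued functions.

Call an element *heavy* for a cell of a list if its frequency there exceeds $2/|Z|$. The heavy set $S$ has frequency between $2|S|/|Z|$ and $|S|/|Z|+\eta$, and hence at most $2\eta$. So at most a fraction $2IR\eta$ of the rows of each list contain a heavy entry.

A cycle of length $2j$ specifies $j$ distinct rows, two distinct cells in each, and $j$ independent equalities of probability $1/L$. The expected number of such cycles is at most $(\chi\lambda I^2R^2)^j$, which does not depend on $L$. With probability tending to one, there are at most $\eta\lambda L$ cycles of length at most $g$.

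Fix an outcome with all these properties. Delete the rows with heavy entries and one row from each short cycle. This removes at most a fraction $(2IR+1)\eta\le\frac12$ of each list. Delete further rows until each list has length $T=\lambda L/2$. Averages of nonnegative quantities at most double, which gives (a) and bounds the average in (b) by $2(\gamma/4+\eta)\le\gamma$. ∎

### B.3 THE NETWORK

Fix $\gamma\le q^{-k}$ and an $H$-instance in which every variable occurs. A *literal* is a pair $(v,\alpha)$ of a variable and a value. An *occurrence* is a triple $\omega=(j,o,i)\in\Omega=J\times H\times[k]$, and its literal is
$$\operatorname{lit}(j,o,i)=(v_{j,i},\ o_i+b_{j,i}).$$

Place an expander from Lemma 3 on the occurrences of each literal, and write $\omega[a]$ for the $a$-th neighbor of $\omega$. Neighbors have the same position $i$, because the sets $V_i$ are disjoint.

Two constraints *conflict* if an occurrence of one and an occurrence of the other have a common neighbor. Each constraint conflicts with at most $NkD^2$ others. Greedily assign colors $\operatorname{col}(j)\in[\chi]$, with $\chi=NkD^2+1$, so that conflicting constraints have different colors.

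Apply Lemma 4 with $R=\lceil4/\gamma^2\rceil$, $g=2kR$, and $I=Nk$ blocks indexed by $(o,i)$. The table depends only on $q,k,\gamma$, so it is a fixed part of the reduction. Define the network as follows.

- **Main edges.** There is one directed edge, with its own two endpoints, for each element of $A=\Omega\times[R]\times[L]$. The edge $(\omega,t,l)$ has the literal of $\omega$ and lies in layer $(i,t)$, where $i$ is the position of $\omega$. The $kR$ layers are ordered lexicographically.
- **Commodities.** There is one commodity $y=(j,u)$ for each constraint $j$ and row $u\in\Gamma_{\operatorname{col}(j)}$. It has its own origin and destination and demand $NL/T$.
- **Routes.** If $u_{o,i,t}=(a,l)$, assign to this cell of $y$ the main edge $e(y,o,i,t)=((j,o,i)[a],t,l)$. For each $o\in H$, add new *connector* edges that lead from the origin of $y$, through the edges $e(y,o,i,t)$ in layer order, to its destination. Call this path route $o$ of $y$.

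The network is acyclic and has polynomial size.

**Lemma 5.** *The only paths available to a commodity are its $N$ routes. Every feasible load is at most $4N$.*

**Proof.** Consider the incidence multigraph that joins each commodity, once per cell, to the main edge assigned to that cell. Map it to the multigraph of Lemma 4(c) by $(j,u)\mapsto u$ and $(\omega,t,l)\mapsto l$, preserving cells.

This map is injective on the incidences at each vertex. At a commodity this is clear. At a main edge $(\omega,t,l)$, two incidences with the same image use the same cell of the same row of the same list. Their constraints have the same color, and each has an occurrence adjacent to $\omega$, so the constraints are equal. A cycle therefore maps to a non-backtracking closed walk of the same length. Hence the incidence multigraph has no cycle of length at most $2kR$.

A path for commodity $y$ crosses one main edge in each layer, say $e_1,\dots,e_{kR}$. Let its successive connectors belong to the commodities $y=y_0,y_1,\dots,y_{kR}=y$. The cells at the ends of these connectors define a closed walk $y_0,e_1,y_1,\dots,e_{kR},y_{kR}$ of length $2kR$. The walk spans a tree, so it uses each incidence an even number of times. It visits each $e_m$ once, and so enters and leaves it through the same incidence. Consecutive connectors thus belong to the same route, which proves the first claim.

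For each $\omega$, exactly $D$ pairs $(\omega',a)$ satisfy $\omega'[a]=\omega$. By Lemma 4(a), each pair accounts for at most $4T/(DL)$ routes through $(\omega,t,l)$. The load of this edge is at most $D\cdot\frac{4T}{DL}\cdot\frac{NL}T=4N$. A connector carries no more than a main edge on its route. ∎

### B.4 LOADS FOLLOW LITERAL FREQUENCIES

Fix a feasible flow. Draw a uniform commodity $y=(j,u)$, a route $o$ in proportion to its flow, and an independent uniform position $i$. Let $\nu$ be the law of $\operatorname{lit}(j,o,i)$, and let $\pi$ be the same law when $o$ is uniform. Then $\pi$ is also the law of the literal of a uniform main edge.

The laws $\nu$ and $\pi$ have the same marginal on variables, and $\pi(\alpha\mid v)=1/q$. Therefore
$$\psi(v,\alpha):=\frac{\nu(v,\alpha)}{\pi(v,\alpha)}=q\,\nu(\alpha\mid v)\in[0,q].$$
Write $\psi_e$ for the value of $\psi$ at the literal of $e$.

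**Lemma 6.** *Every feasible flow satisfies $|A|^{-1}\sum_{e\in A}|n_e-\psi_e|\le4N\gamma$.*

**Proof.** Let $F:A\to[0,1]$. Let $\widehat F(\omega)$ be the average of $F(\omega,t,l)$ over $(t,l)$, and let $\bar F(\omega)$ be the average of $\widehat F$ over the occurrences with the same literal as $\omega$. The total demand is $|J|NL=|A|/(kR)$, so
$$\frac1{|A|}\sum_{e\in A}(n_e-\psi_e)F(e)=\mathbb E\Big[\frac1R\sum_tF\big(e(y,o,i,t)\big)-\bar F(j,o,i)\Big].\tag{7}$$

Suppose first that $o$ is uniform. For fixed $\omega=(j,o,i)$, apply Lemma 4(b) to $F_t(a,l)=F(\omega[a],t,l)$. The first term in the bracket then has mean absolute distance at most $\gamma$ from $D^{-1}\sum_a\widehat F(\omega[a])$. By Lemma 3 and Cauchy–Schwarz, this neighbor average has mean absolute distance at most $\gamma$ from $\bar F(\omega)$ when $\omega$ is uniform. So the bracket has mean absolute value at most $2\gamma$.

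Under an arbitrary flow, the law of $(y,o,i)$ has density at most $N$ with respect to the uniform law. Hence (7) is at most $2N\gamma$ in absolute value. Apply this to the indicators of $\{n_e>\psi_e\}$ and $\{n_e<\psi_e\}$. ∎

### B.5 COMPLETION OF THE PROOF

Let $\|\cdot\|_d$ denote the $L^d$ norm for a uniform main edge. Since $n_e,\psi_e\in[0,4N]$, Lemma 6 gives
$$\|n-\psi\|_d\le4N\gamma^{1/d}.\tag{8}$$

*Rigidity.* Suppose the value is at most $N/q^k+\gamma\le2N/q^k$, and fix any flow. Draw an assignment with independent values $X(v)\sim\nu(\cdot\mid v)$. The variables of constraint $j$ are distinct, so it is satisfied with probability $q^{-k}\sum_{o\in H}\prod_i\psi(\operatorname{lit}(j,o,i))$.

The sum over $o$ is at least its average under the flow. Averaging over $j$ and applying Jensen's inequality,
$$2N\ \ge\ \mathbb E\prod_{i=1}^k\psi(\operatorname{lit}(j,o,i))\ \ge\ \exp\big(k\,\mathbb E_\nu\log\psi\big)=\exp\big(k\,\mathrm{KL}(\nu\|\pi)\big).$$
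Pinsker's inequality, together with $N=qk$ and $|\psi-1|\le q$, yields
$$\|\psi-1\|_d^d\le q^{d-1}\sqrt{2\log(2qk)/k}.\tag{9}$$

*Flexibility.* Suppose $X$ satisfies at least a fraction $1-\gamma$ of the constraints. Since $H$ contains the constant vectors, each translate $X+c$ satisfies the same constraints. Let every commodity of a satisfied constraint $j$ send the fraction $x_c/q$ of its demand along route $(X(v_{j,i})+c-b_{j,i})_{i\le k}$. Route the other commodities arbitrarily.

Define $\psi^*(v,X(v)+c)=x_c$. On a uniform main edge, $\psi^*$ has law exactly $Q$. The measure $\psi^*\pi$ is the law of $(v_{j,i},X(v_{j,i})+c)$ when $(j,i)$ is uniform and $c$ has probability $x_c/q$. This draw can be coupled to agree with the draw defining $\nu$ whenever $j$ is satisfied. Thus $\|\psi-\psi^*\|_1\le2\gamma$, and
$$\|\psi-\psi^*\|_d^d\le2q^{d-1}\gamma.\tag{10}$$

*Connectors.* There are $|J|TN(kR+1)$ connectors, a constant multiple of $|A|$. Subdivide every main edge into the same constant number of edges, so that connectors make up at most a fraction $\gamma$ of the network. All loads lie in $[0,4N]$, so the load law of the whole network is within $4N\gamma^{1/d}$ in $\mathcal W_d$ of the load law on $A$.

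Finally, choose $k$ so that (9) is at most $(\epsilon/2)^d$. Then choose $\gamma\le q^{-k}$ so that (10) is at most $(\epsilon/2)^d$ and $8N\gamma^{1/d}\le\epsilon/2$. Lemma 2, Eq. (8) and the triangle inequality give both parts of the proposition. ∎

## C PROOFS OF THE THRESHOLDS

### C.1 FROM ONE EDGE TO A NETWORK

**Lemma 7 (Separation).** *Let $u$ and $h\ge0$ be continuous on $[0,\infty)$, with absolute values of at most polynomial growth. Suppose $\operatorname{conv}h(z)<A_0<A_1<u(z)$ for some $z>0$. Then it is NP-hard to distinguish acyclic networks in which some flow has $\sum_eh(n_e)\le A_0|E|$ from those in which every flow has $\sum_eu(n_e)\ge A_1|E|$. All loads in these networks are bounded by a constant.*

**Proof.** Some chord of $h$ has height below $A_0$ at $z$. It defines a law $Q$ on at most two points, with mean $z$ and $\int h\,dQ<A_0$. Choose $d$ so that $|u(x)|+h(x)=O(1+x^d)$. The integrals of $u$ and $h$ are continuous in $\mathcal W_d$ (Villani, 2009, Definition 6.8 and Theorem 6.9). Apply Proposition 1 with $\epsilon$ sufficiently small. ∎

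### C.2 PROOF OF THEOREM 1

Part (i) follows from (3) and Lemma 1.

*Part (ii): the ellipse.* Increasing $K$ slightly, assume that it is rational. Choose $p,z$ at which the ratio in (4), call it $\Phi$, exceeds $K$. By continuity, we may also increase $\rho$ slightly to a rational number while keeping $\Phi>K$. Write $s=s_\rho$, $x=pz$ and $y=(1+p)z$.

Take $G=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, $\mu=0$, and center $(1,s'(y)+\tau)$ with $\tau\ge0$. The point of this ellipse that minimizes $a+bt$ is
$$\Big(1-\frac{1+\rho t}{s(t)},\ \ s'(y)+\tau-s'(t)\Big).$$
It lies in $\mathbb R_+^2$ for $0\le t\le y$, since $|1+\rho t|\le s(t)$ and $s'$ is increasing. Using these points at $t=x$ and $t=y$ gives
$$h(x)=x\big[\widehat c(x)-s(x)\big],\qquad h(Y)\le Y\big[\widehat c(y)-s(y)+\tau(Y-y)\big]\quad(Y\ge y).$$

Substitute these bounds into the height at $z$ of the chord from $x$ to $Y$. For $\tau=0$ and $Y\to\infty$, the resulting upper bound tends to
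$$x\big[\widehat c(x)-s(x)\big]+(z-x)\big[\widehat c(y)-s(y)\big]=z\big[\widehat c(z)-\Phi s(z)\big].$$
This is strictly below $u(z)$, where $u(n)=n[\widehat c(n)-Ks(n)]$. Fix a finite $Y$ for which the inequality is strict. Both sides are continuous in $\tau$, so we can choose a small $\tau\ge0$ that makes the center rational and keeps $\operatorname{conv}h(z)<u(z)$.

*Part (ii): the reduction.* Choose rationals $A_0,A_1$ as in Lemma 7 and place this ellipse on every edge. Run the oracle with a constant $\delta$ such that $(1+\delta)A_0+\delta<A_1$. For its output $f$, the quantity
$$\frac{\widehat C(f)-KW(f)}{|E|}=\frac1{|E|}\sum_eu(n_e(f))$$
is at most $(1+\delta)A_0+\delta$ in the first case of Lemma 7 and at least $A_1$ in the second. Evaluating it to constant precision decides an NP-hard problem. The quantity is bounded by a constant, so for a randomized oracle a constant number of independent runs estimates its expectation well enough.

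*Part (iii).* The two-point law in (4) has mean $z$ and variance $p(1-p)z^2\le z^2/4$. Since $s^2$ is a monic quadratic, Cauchy–Schwarz bounds the square of the numerator by $s(z)^2+z^2/4$. Moreover,
$$s(z)^2=(1+\rho z)^2+(1-\rho^2)z^2\ge(1-\rho^2)z^2.$$
This proves the upper bound, in fact for every $\rho$. For the lower bound, take $p=\frac12$ and $z=-\rho$. Then $s(z)^2=1-\rho^2$ and $s(z/2)^2=s(3z/2)^2=1-\frac34\rho^2$, so the squared ratio is $\frac34+\frac1{4(1-\rho^2)}$. ∎

### C.3 PROOF OF PROPOSITION 2

*Normalization.* The map $(a,b)\mapsto(a+\mu b,b)$ removes the background flow. It keeps the ellipse inside the quadrant and, by (6), does not decrease its correlation. The claimed threshold is nonincreasing in $\rho$, so it suffices to treat $\mu=0$ and correlation exactly $\rho$.

Rescale the units of cost and load so that $G_{11}=G_{22}=1$. Containment in the quadrant then means $\widehat a,\widehat b\ge1$, and
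$$h(n)=(\widehat a-1)n+(\widehat b-1)n^2+h_0(n),\qquad h_0(n)=n\big(1+n-s(n)\big),\qquad s=s_\rho.$$
The first two terms are convex, so adding them to $\operatorname{conv}h_0$ gives a lower bound on $\operatorname{conv}h$.

*The envelope.* Differentiating, and writing $s$ for $s(n)$,
$$h_0''(n)=\frac{(1-\rho^2)\big[2s^2-n(s+n+\rho)\big]}{s^3(s+n+\rho)}.$$
We always have $s>|n+\rho|$, and $s\ge n$ whenever $1+2\rho n\ge0$. So $h_0''\ge0$ on that range, which proves convexity for $\rho\ge0$.

Now let $\rho=-r<0$, so that $h_0$ is convex on $[0,1/(2r)]$. The identity
$$\Big(n-r+\frac1{2n}\Big)^2=s(n)^2+\Big(r-\frac1{2n}\Big)^2\tag{11}$$
and the positivity of $n-r+1/(2n)$ give $h_0(n)\ge(1+r)n-\frac12$, with equality, and hence tangency, at $n=1/(2r)$. Following $h_0$ up to this point and the line afterward gives a convex minorant. Since $h_0(n)/n\to1+r$, long chords from the point of tangency approach the line. The minorant is therefore the envelope:
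$$\operatorname{conv}h_0(n)=\begin{cases}h_0(n),&n\le1/(2r),\\(1+r)n-\frac12,&n\ge1/(2r).\end{cases}\tag{12}$$

*The inflation.* Define $K(n)$ by $\operatorname{conv}h_0(n)=n[1+n-K(n)s(n)]$. On the first range $K(n)=1$. On the second, put $v=(2rn-1)/n^2=r^2-(r-1/n)^2\in[0,r^2]$. Then $s(n)^2=n^2(1-v)$, and (11) gives
$$K(n)^2=\frac{(n-r+1/(2n))^2}{s(n)^2}=1+\frac{v^2}{4(1-v)}\le1+\frac{r^4}{4(1-r^2)}=K_\circ(\rho)^2,$$
with equality at $n=1/r$. Together with (3), this proves the upper bound.

For $K<K_\circ(\rho)$, take a rational correlation $-r'\in[\rho,0)$ with $K_\circ(-r')>K$, and center $(1,1)$. Then $\operatorname{conv}h(z)<z[\widehat c(z)-Kw(z)]$ at $z=1/r'$, and the reduction of Appendix C.2 applies. ∎

### C.4 PROOF OF THEOREM 2

(i) Choose $z>0$ with $h(z)>c\operatorname{conv}h(z)$, and apply Lemma 7 with $u=h$ and $A_1/A_0>c$. Conversely, let $S<\infty$ be the supremum and let $f$ minimize the relaxed objective. For every feasible $f'$,
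$$\sum_eh(n_e(f))\le S\sum_e\operatorname{conv}h(n_e(f))\le S\sum_eh(n_e(f')).$$

(ii) The guarantee follows from (3) and the second claim of Lemma 1. For hardness, use the ellipse with center $(1,1)$, unit diagonal and rational correlation $-r$, where $\frac12\le r<1$. By (12),
$$\frac{h_0(1)}{\operatorname{conv}h_0(1)}=\frac{2-\sqrt{2-2r}}{r+1/2}\ \longrightarrow\ \frac43\qquad(r\to1),$$
and part (i) applies.

(iii) Fix $\ell\in\mathcal L$ and $0\le x\le z$ with $z\ell(z)>0$. Let $h(n)=n\min\{\ell(n),\ell(z)\}$, which is the total cost of a member of $\mathcal L$ and has linear growth. Then $h(z)=z\ell(z)$, while chords from $x$ to $Y\to\infty$ give $\operatorname{conv}h(z)\le x\ell(x)+(z-x)\ell(z)$. Apply part (i), choosing $\ell,x,z$ to approach the supremum that defines $\alpha(\mathcal L)$. ∎
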